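# The Risk of a Dirichlet Process Estimator of Normal Means After Finitely Many Gibbs Sweeps

Claude

*Autonomous unpublished manuscript*

Escobar (1994) estimated $n$ normal means by running a Pólya urn Gibbs sampler for $m$ sweeps from the data and averaging conditional means over $L$ runs. This article studies how the risk depends on $m$. The precision of the Dirichlet process is assumed bounded, its base measure lies on a fixed interval $[-K,K]$, and the starting values are the observations truncated to that interval. When all the means are zero, the risk per coordinate is at least $(1-o(1))/(4m)$ for every $L$, provided that $m\to\infty$ and $m\le n^{1-\varepsilon}$. The constant $1/4$ is attained for most $m$. The sampler therefore needs $n^{1-o(1)}$ sweeps to compete with the James–Stein estimator. For fixed $m$ and $n\to\infty$, this example is close to the worst. The limiting excess risk is $O(\log^2m/m)$ for every distribution of the means on $[-K,K]$, and it is not $o(1/m)$ for any distribution with finite support inside that interval.

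KEY WORDS: Early stopping; EM algorithm; Empirical Bayes; Gibbs sampler; Mixtures of Dirichlet processes; Regret.

## 1. INTRODUCTION

Let $X_1,\dots,X_n$ be drawn independently from an unknown distribution $G$, and let each $Y_i$ be $X_i$ plus an independent standard normal error. Escobar (1994) put a Dirichlet process prior on $G$ and estimated the $X_i$'s with a Gibbs sampler. His Theorem 2 shows that the sampler converges to the posterior as the number $m$ of sweeps grows with $n$ fixed, but it gives no rate. In his simulations, with $m=16$ and $n\le50$, the estimator was usually about as good as the better of the James–Stein and nonparametric maximum likelihood estimators. This article asks how large $m$ must be for that to remain true as $n$ grows.

The exact posterior mean is known to be accurate. Ignatiadis and Kankanala (2026) proved a nearly optimal risk bound for bounded means. If the base measure has a positive continuous density on $[-K,K]$ and all the means are zero, their Theorem 3 gives a risk of $O(\log^5n/n)$ per coordinate. The James–Stein estimator that shrinks toward the grand mean has risk $3/n$ in this case.

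Earlier work on the sampler concerns its distance from stationarity. MacEachern (1994) and Neal (2000) explained that it moves slowly because it cannot shift a cluster as a whole. Petrone, Roberts, and Rosenthal (1999) proved uniform ergodicity for bounded kernels. Tosh and Dasgupta (2014) gave lower bounds on the mixing time of a related sampler for finite mixtures. A lower bound on mixing does not bound the risk, because an estimator can be accurate long before its chain has mixed.

The closest results concern deterministic algorithms. The EM algorithm for a mixing distribution (Laird 1978) satisfies an entropy inequality of Csiszár and Tusnády (1984), and Shen and Louis (1999) studied the effect of stopping it early. Chizat (2022) obtained the rate $\log m/m$, together with lower bounds, for multiplicative gradient methods on measures. Dwivedi et al. (2020) showed that EM is slow for overfitted finite mixtures. Sahu and Roberts (1999) related EM to the Gibbs sampler through a normal approximation. These results do not follow a random sampler that reuses its data for nearly $n$ sweeps, during which most of the starting values die out. To my knowledge, no lower bound on the risk of Escobar's estimator in terms of $m$ has been published.

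Section 2 defines the estimator and states the boundedness and truncation assumptions used throughout. Section 3 treats a fixed number of sweeps. Section 4 contains the main result, the lower bound $(1-o(1))/(4m)$ at zero means for $m\to\infty$ with $m\le n^{1-\varepsilon}$. Section 5 discusses what remains open, and the Appendix contains the proofs.

## 2. THE ESTIMATOR

Let $\phi$ be the standard normal density and $\delta_x$ the point mass at $x$. For a distribution $\mu$, define
$$f_\mu(y)=\int\phi(y-x)\,\mu(dx),\qquad P_{y,\mu}(dx)=\frac{\phi(y-x)\,\mu(dx)}{f_\mu(y)},$$
and let $d_\mu(y)$ be the mean of $P_{y,\mu}$.

The Dirichlet process has precision $A_0$ and base measure $G_0$. When the state of the sampler is $(x_1,\dots,x_n)$, put
$$\mu^{-i}=\frac{\sum_{j\ne i}\delta_{x_j}+A_0G_0}{n-1+A_0}.$$
A sweep replaces $x_i$ by a draw from $P_{Y_i,\mu^{-i}}$, for $i=1,\dots,n$ in turn. The estimate $\hat X_i^{(m)}$ is $d_{\mu^{-i}}(Y_i)$, evaluated after $m$ sweeps and averaged over $L$ runs. These are Equations (3) and (4) of Escobar (1994).

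Fix constants $K\ge1$ and $\bar A$. Every result below assumes the following.

1. The distributions $G$ and $G_0$ are supported on $[-K,K]$, and $A_0\le\bar A$. Subject to this, $(A_0,G_0)$ may be chosen at random, using the data, at the start of each run.
2. Each run starts at $x_i=\max\{-K,\min(Y_i,K)\}$.

The number of runs $L$ is arbitrary and may depend on $n$. Accuracy is measured by the *regret*, which is the excess of the risk per coordinate over the Bayes risk for known $G$. It equals
$$R_{n,m}(G)=\frac1n\sum_{i=1}^nE\{\hat X_i^{(m)}-d_G(Y_i)\}^2 .$$
When $G=\delta_0$, the regret is the risk itself.

It is convenient to write a run as a single sequence. Let $Z_{-n},\dots,Z_{-1}$ be the starting values, and let $\lambda$ be their common distribution. Let $Z_0,Z_1,\dots$ be the successive draws, so that sweep $t$ consists of the indices $(t-1)n\le k<tn$. Write $Y_{[k]}$ for the observation used at step $k$. With $N=n-1$, the sampler is
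$$Z_k\sim P_{Y_{[k]},\mu_k},\qquad \mu_k=\frac{N\xi_k+A_0G_0}{N+A_0},\qquad \xi_k=\frac1N\sum_{l=1}^N\delta_{Z_{k-l}}.\tag{1}$$

## 3. A FIXED NUMBER OF SWEEPS

Define
$$D_\mu(x)=\int\phi(y-x)\frac{f_G(y)}{f_\mu(y)}\,dy .$$
The map $\mu\mapsto D_\mu\mu$ is one EM step with an infinite sample. Because (1) averages over the preceding sweep, its limit is an equation with a delay:
$$\bar\mu_t=\int_{t-1}^t\bar\alpha_s\,ds,\qquad \bar\alpha_s=\begin{cases}\lambda,&s<0,\\ D_{\bar\mu_s}\bar\mu_s,&s\ge0.\end{cases}\tag{2}$$

**Theorem 1.** Equation (2) has a unique solution in distributions on $[-K,K]$. Put $R_m(G)=\int(d_{\bar\mu_m}-d_G)^2f_G$. There is a constant $C=C(K,\bar A)$ such that, for all $m\ge1$,
$$|R_{n,m}(G)-R_m(G)|\le e^{Cm}n^{-1/3}.$$

The limit involves neither $A_0$ nor $G_0$. For fixed $m$ and large $n$, the amount of shrinkage is set by the number of sweeps and not by the prior.

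**Theorem 2.** There is a constant $C=C(K)$ for which the following hold.

(a) For every $G$ on $[-K,K]$ and every $m\ge2$, $R_m(G)\le C\log^2m/m$.

(b) If $G$ has finite support contained in $(-K,K)$, then
$$\liminf_{M\to\infty}\frac1{\log M}\sum_{m=1}^MR_m(G)\ge\frac1C.$$
In particular, $R_m(G)$ is not $o(1/m)$.

For $K$ large enough, part (b) covers every distribution $G$ in Table 3 of Escobar (1994).

## 4. THE LOWER BOUND

Theorem 1 is informative only when $m$ is at most a small multiple of $\log n$. At $G=\delta_0$ the sampler can be followed much further.

**Theorem 3.** Let $G=\delta_0$, and fix $\varepsilon>0$.

(a) If $m\to\infty$ and $m\le n^{1-\varepsilon}$, then
$$R_{n,m}(\delta_0)\ge\frac{1-o(1)}{4m}.$$

(b) If $M\to\infty$ and $M\le n^{1-\varepsilon}$, then
$$\sum_{m=M}^{2M-1}\frac1n\sum_{i=1}^nE\Big(\hat X_i^{(m)}-\frac{Y_i}{2\sqrt m}\Big)^2\to0
\quad\text{and}\quad
\sum_{m=M}^{2M-1}\Big|R_{n,m}(\delta_0)-\frac1{4m}\Big|\to0 .$$

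By part (b), $4mR_{n,m}(\delta_0)\to1$ outside a vanishing fraction of the values $M\le m<2M$. The constant in part (a) therefore cannot be raised.

For fixed $m$ the distribution $\bar\mu_m$ is not degenerate, so $R_m(\delta_0)>0$. Theorems 1 and 3 thus give a $c>0$ such that $R_{n,m}(\delta_0)\ge c/m$ for all large $n$ and all $1\le m\le n^{1-\varepsilon}$. To come within a factor $n^{o(1)}$ of the James–Stein risk, the sampler needs $n^{1-o(1)}$ sweeps, however many runs are averaged.

The following heuristic explains the constant. An EM step takes the normal distribution with mean 0 and variance $v$ to the one with variance $v-v^3/(1+v)^2$. After $j$ steps, $v^2$ is about $1/(2j)$. A draw in (1) copies a value that is on average half a sweep old, so $m$ sweeps act like $2m$ steps. The estimate is then about $vY_i$, with risk $v^2\approx1/(4m)$.

The difficulty in the proof is that a sweep has random errors of order $n^{-1/2}$, while the systematic relative change in sweep $m$ is only of order $1/m$. The errors must be shown to cancel, although the same data are used in the same order in every sweep.

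## 5. CONCLUSION

Under the assumptions of Section 2, the limiting worst-case regret $\sup_GR_m(G)$ lies between $(1-o(1))/(4m)$ and $C\log^2m/m$. The lower bound persists in finite samples for $m\le n^{1-\varepsilon}$. Formally, $1/(4m)$ exceeds $3/n$ once $n>12m$, which suggests why 16 sweeps did little harm in simulations with $n\le50$.

Escobar's simulations used untruncated starting values, a base measure whose support grows with the range of the data, and a prior allowing $A_0=n$ or $n^2$. The theorems do not cover these choices, nor samplers that redraw cluster locations. It is also open whether the bound of Theorem 2(a) holds for $R_{n,m}(G)$ when $m$ is a power of $n$.

## APPENDIX: PROOFS

### A.1 Three Lemmas

We may assume $0<\varepsilon\le1/2$, and we take $\varepsilon=1/2$ for Theorem 1. Put
$$\eta=n^{-1/2+\varepsilon/4},\qquad\theta=1/2+\varepsilon/8 .$$
Unless stated otherwise, $C$ is a changing constant that depends only on $K$, $\bar A$, and $\varepsilon$. We consider a single run, take $n$ large, and write $\mu(g)=\int g\,d\mu$.

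Let $e_y(x)=\exp(xy-x^2/2)$, so that $P_{y,\mu}=e_y\mu/\mu(e_y)$. For $\mu$ on $[-K,K]$ we have $\mu(e_y)\ge e^{-K|y|-K^2/2}$. Hence $D_\mu$ is entire and is bounded by $C$ on $|z|\le4K$. It is also at least $1/C$ on $[-K,K]$.

For signed measures $\nu$ and functions $F$, define
$$\|\nu\|_w=\sup_{j\ge0}\Big|\int_{[-w,w]}\Big(\frac x{2w}\Big)^j\nu(dx)\Big|,\qquad |F|_*=\sup_ye^{-20K|y|}\{|F(y)|+|F'(y)|\}.$$
Cauchy's estimates give, for entire $g$,
$$\|g\nu\|_w\le2\|\nu\|_w\max_{|z|\le4w}|g(z)|.\tag{A.1}$$
It follows that $\mu\mapsto D_\mu\mu$ is Lipschitz in $\|\cdot\|_K$, as it is in total variation, and that
$$|d_\mu(y)-d_{\mu'}(y)|\le Ce^{C|y|}\|\mu-\mu'\|_K.\tag{A.2}$$
Put $\alpha_k=D_{\mu_k}\mu_k$ for $k\ge0$ and $\alpha_k=\lambda$ for $k<0$.

**Lemma 1.** There is an event $\Omega_n$, of probability $1-O(n^{-p})$ for every $p$ uniformly in $G$, on which the following hold for every set $I$ of at most $n$ consecutive integers in $[-n,n^2]$.

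(a) Let $I\subset[0,n^2]$. Let $F_k$ be any functions with $|F_k|_*\le r$ and $|F_k-F_l|_*\le r'(|k-l|/n)^\theta$. Then
$$\Big|\sum_{k\in I}\Big\{F_k(Y_{[k]})-\int F_kf_G\Big\}\Big|\le Cn\eta(r+r')(|I|/n)^\theta .$$
If $|I|=n$, then also $\big|\sum_{k\in I}\{F_k(Y_{[k]})-n^{-1}\sum_iF_k(Y_i)\}\big|\le Cn\eta r'$.

(b) For every $w=K2^{-i}\in[1/n,K]$,
$$\Big\|\sum_{k\in I}(\delta_{Z_k}-\alpha_k)\Big\|_w\le Cn\eta(|I|/n)^\theta .$$

*Proof.* Require that $\max|Y_i|\le(\log n)^{3/4}$. By the Dvoretzky–Kiefer–Wolfowitz inequality and a union bound, we may also require that the empirical distribution function of each $\{Y_{[k]}:k\in I\}$ be within $|I|^{-1/2}\log n$ of the true one. Integration by parts then gives, simultaneously for all $F$,
$$\Big|\sum_{k\in I}\Big\{F(Y_{[k]})-\int Ff_G\Big\}\Big|\le n^{o(1)}|I|^{1/2}|F|_*\le n\eta(|I|/n)^\theta|F|_* .$$

For varying functions we use the halving argument behind the inequality of Young (1936). Begin with the constant choice $F_{\min I}$. Halve $I$, use on each half the function at its left endpoint, and repeat down to single points. Stage $j$ makes at most $2^j$ replacements, each costing at most $Cn\eta r'(2^{-j}|I|/n)^{2\theta}$. The costs form a geometric series because $2\theta>1$. This proves the first claim of (a).

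Centering at the sample average only doubles the bound for a single $F$. With that centering the initial term vanishes when $|I|=n$, which proves the second claim.

For (b), let $g=(x/2w)^j1_{[-w,w]}$. The bound is trivial for $j>\log^2n$. For the other $j$, apply (a) to $F_k(y)=P_{y,\mu_k}(g)$. Here $r,r'\le C$, because $\mu_k$ moves by $O(1/n)$ per step in total variation. Azuma's inequality and a union bound show that the martingale sums $\sum_I\{g(Z_k)-F_k(Y_{[k]})\}$ are all at most $2|I|^{1/2}\log n$ in absolute value, with the required probability. Hoeffding's inequality handles $k<0$. ∎

**Lemma 2.** Let $\nu_k$ be points of a seminormed space, constant for $k<0$. Suppose that for $k\ge0$,
$$\nu_k=\sum_{l=1}^Np_{kl}\nu_{k-l}+r_k,\qquad \sum_lp_{kl}=1,\qquad 1/C_1\le Np_{kl}\le C_1 ,$$
and that $\|r_k\|\le s_t$ in sweep $t$. Then the diameter of the $\nu_k$ over sweeps $t-1$ and $t$ is at most $C\sum_{i\le t}q^{t-i}s_i$. Here $C$ and $q<1$ depend only on $C_1$.

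*Proof.* Omit the $r_k$ in sweep $t$. By Gronwall's inequality this changes the values in that sweep by at most $Cs_t$. The new values are convex combinations of those in sweep $t-1$.

Let $\bar\nu$ be the average of the last $\lfloor N/2\rfloor$ values of sweep $t-1$. Each of the first $\lfloor N/2\rfloor$ new values gives $\bar\nu$ weight at least $1/(3C_1)$. Each later value in the sweep gives those first values total weight at least $1/(3C_1)$. The diameters $\omega_t$ over single sweeps therefore satisfy
$$\omega_t\le q\omega_{t-1}+Cs_t,\qquad q=1-(3C_1)^{-2}.\tag{A.3}$$
The diameter over both sweeps is at most $\omega_{t-1}+Cs_t$. ∎

**Lemma 3.** Let $1/C\le D_k\le C$, with $D_k=u_k=1$ for $k<0$. For $k\ge0$ put
$$u_k=\frac1N\sum_{l=1}^ND_{k-l}u_{k-l},\qquad U_k=\frac2{nN}\sum_{l=1}^N(n-l)D_{k-l}u_{k-l},\qquad\gamma_k=\frac{u_k}{U_k}.$$

(a) We have $1/2\le\gamma_k\le C$ and $U_{k+1}=U_k\{1+2\gamma_k(D_k-1)/n\}$. Hence $u$ and $U$ change by bounded factors over a sweep.

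(b) Suppose that $|D_k-1|\le s_t$ in sweeps $t-1$ and $t$. For $k$ in sweep $t$ and $j$ in sweep $t-1$ or $t$, both $|\gamma_k-1|$ and $|D_ju_j/U_k-1|$ are at most $C\sum_{i\le t}q^{t-i}s_i$.

*Proof.* The recursion for $U$ and the bound $U_k\le2u_k$ are immediate. If $k>N/2$, each term $D_{k-l}u_{k-l}$ with $l\le N/2$ is at least $1/(CN)$ times the sum of the terms with $l>N/2$. The recent terms thus carry a fixed fraction of $u_k$, and $u_k\le CU_k$. For smaller $k$, Gronwall's inequality gives $u_k\le C$, and the initial terms give $U_k\ge1/C$.

For (b), write $u_k=N^{-1}\sum_lu_{k-l}+O(s_tU_k)$ and apply (A.3). Since $U_{(t-1)n}/U_{tn}=1+O(s_t)$ and $\omega_{t-1}\le CU_{tn}$, we obtain
$$\omega_t/U_{tn}\le q\,\omega_{t-1}/U_{(t-1)n}+Cs_t.$$
The claim follows because $u_k$ and $U_k$ are averages of the $D_ju_j$. ∎

Lemmas 2 and 3 hold in continuous time with the same proofs. Sums over a window become integrals over $[t-1,t]$, a sweep is a unit interval, and $(\log U)'=2\gamma(D-1)$.

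### A.2 Proof of Theorem 1

Picard iteration in total variation gives existence and uniqueness. On $\Omega_n$, Lemma 1(b) gives $\mu_k=N^{-1}\sum_l\alpha_{k-l}+O(\eta)$ in $\|\cdot\|_K$. The sequence $\bar\mu_{k/n}$ satisfies the same recursion with error $O(1/n)$. By Gronwall's inequality,
$$\max_{k\le mn}\|\mu_k-\bar\mu_{k/n}\|_K\le e^{Cm}\eta\qquad(m\le n).\tag{A.4}$$
After $m$ sweeps, each $\mu^{-i}$ is within $2/N$ of $\mu_{mn}$. Apply (A.2), and use convexity to pass to the average over runs. The complement of $\Omega_n$ and the case $m>n$ are covered by the fact that all estimates lie in $[-K,K]$. ∎

### A.3 Proof of Theorem 2

Write $\mathrm{KL}$ for Kullback–Leibler divergence and $H^2(f,g)=\int(\sqrt f-\sqrt g)^2$. Three known inequalities are used. For distributions $\mu$ and $\nu$ on $[-K,K]$, with $H=H(f_\mu,f_\nu)$,
$$\frac{\mathrm{KL}(f_\nu\|f_\mu)}C\le\int(d_\mu-d_\nu)^2f_\nu\le CH^2\log\frac8{H^2},\qquad\int\frac{(f_\nu-f_\mu)^2}{f_\mu}\le CH^2.\tag{A.5}$$
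The first is the logarithmic Sobolev inequality for $f_\mu$ (Bardet, Gozlan, Malrieu, and Zitt 2018). The second is a weakened form of the bound of Chen and Wu (2026). The third is due to Jia, Polyanskiy, and Wu (2023). Theorem 3 uses none of them.

Put $\Psi(\mu)=\mathrm{KL}(f_G\|f_\mu)$. Let $\Psi_t$, $D_t$, and $f_t$ refer to $\bar\mu_t$, and let $p_t=d\bar\mu_t/d\lambda$. For each $x$, Lemma 3 applies with $u=p_t(x)$ and $D=D_t(x)$. Denote the resulting functions by $U_t(x)$ and $\gamma_t(x)$.

**Part A.** For $T\ge2$, $\int_0^T\Psi_t\,dt\le C\log T$.

*Proof of A.* We adapt the argument of Csiszár and Tusnády (1984). Let $\nu$ be the law of $(1-1/T)X+V/T$, where $X\sim G$ and $V$ is independent and uniform on $[-K,K]$. Put $\nu'=D_\nu\nu$. Then $|f_\nu/f_G-1|\le Ce^{C|y|}/T$, so $\Psi(\nu)\le C/T^2$. Also $d\nu'/d\lambda\le CT$.

Under the joint law $f_G(y)\,dy\,P_{y,\nu}(dx)$, the ratio $D_t(x)/D_\nu(x)$ is the conditional mean of $f_\nu(y)/f_t(y)$ given $x$. Jensen's inequality and $\nu'(\log D_\nu)\ge0$ give $\nu'(\log D_t)\ge\Psi_t-\Psi(\nu)$.

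Let $\ell(t)=\nu'(\log d\bar\alpha_t/d\lambda)$. This vanishes for $t<0$ and is at most $\mathrm{KL}(\nu'\|\lambda)\le\log(CT)$. Jensen's inequality in (2) gives
$$\ell(t)\ge\int_{t-1}^t\ell(s)\,ds+\Psi_t-\Psi(\nu).$$
Integrating over $[0,T]$, we obtain
$$\int_0^T\Psi_t\,dt-T\Psi(\nu)\le\int_{T-1}^T(s-T+1)\,\ell(s)\,ds\le\tfrac12\log(CT).$$

**Part B.** There is a nonincreasing function $W$ on $[1,\infty)$, with $W(1)\le C$ and $\Psi_t\le W(t)$, such that for $t\ge2$,
$$W(t)\le\Psi_t+C\{W(t-1)-W(t)\}.\tag{A.6}$$

*Proof of B.* We use the free energy of Neal and Hinton (1998). Put
$$W(s,t)=\Psi_t+\int\mathrm{KL}(P_{y,\bar\mu_s}\|P_{y,\bar\mu_t})f_G(y)\,dy,\qquad W(t)=\int_{t-1}^tW(s,t)\,ds.$$
The function $W(s,t)$ depends on $t$ only through the term $-\bar\alpha_s(\log p_t)$. The $t$-derivative of this term, integrated over $s$, is $-\int\dot p_t\,d\lambda=0$. Therefore
$$-W'(t)=W(t-1,t)-\Psi_t\ge\mathrm{KL}(\bar\alpha_{t-1}\|\bar\alpha_t)\ge\frac1C\int\frac{\dot p_t^2}{p_t}\,d\lambda .$$
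The last step holds because $\dot p_t$ is the density of $\bar\alpha_t-\bar\alpha_{t-1}$, and both of these measures have density at most $Cp_t$.

For $t-1\le s\le t$, the ratio $p_s/p_t$ is bounded above and below. Bounding KL by the chi-squared divergence and then using Cauchy–Schwarz gives
$$W(s,t)-\Psi_t\le C\int\frac{(p_s-p_t)^2}{p_t}\,d\lambda\le C\{W(t-1)-W(t)\}.$$
This proves Part B.

Integrating (A.6) gives
$$(T-2)\Psi_T\le\int_2^TW\le C+\int_0^T\Psi_t\,dt.\tag{A.7}$$
Hence $\Psi_m\le C\log m/m$. Part (a) of the theorem follows from $H^2\le\mathrm{KL}$ and (A.5).

**Part C.** If $G$ has finite support in $(-K,K)$, then $\int_0^T\Psi_t\,dt\ge C^{-1}\log T$ for all large integers $T$.

*Proof of C.* By Cauchy–Schwarz and (A.5), $|D_t(x)-1|\le C\Psi_t^{1/2}$. Lemma 3(b), the monotonicity of $W$, and (A.7) then bound $\int_0^T|\gamma_t(x)-1|\,|D_t(x)-1|\,dt$ by $C(1+\int_0^T\Psi_t\,dt)$. Consequently
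$$\log p_T(x)\le2\int_0^T\{D_t(x)-1\}\,dt+C\Big(1+\int_0^T\Psi_t\,dt\Big).$$
By (A.5) again,
$$\bar\mu_T(D_t-1)=\int\frac{(f_T-f_t)(f_G-f_t)}{f_t}\le C(\Psi_t+\Psi_T).$$
With (A.7), these bounds give $\mathrm{KL}(\bar\mu_T\|\lambda)\le C(1+\int_0^T\Psi_t\,dt)$.

Now let $g(x)=\prod_j(x-x_j)^2$, where the $x_j$ are the atoms of $G$. There is a polynomial $g^*$ with $\int g^*(y)\phi(y-x)\,dy=g(x)$. Hence
$$\bar\mu_T(g)=\int g^*(f_T-f_G)=O(\Psi_T^{1/2}),$$
which is at most $T^{-1/3}$ for large $T$. At least half of $\bar\mu_T$ therefore lies in $\{g\le2T^{-1/3}\}$, a set of $\lambda$-measure $O(T^{-1/6})$. It follows that $\mathrm{KL}(\bar\mu_T\|\lambda)\ge\frac1{12}\log T-O(1)$, which proves Part C.

Finally, summing (A.6) gives $\sum_{m=2}^M\Psi_m\ge\int_2^M\Psi_t\,dt-C$. Since $R_m(G)\ge\Psi_m/C$ by (A.5), part (b) follows. ∎

### A.4 Proof of Theorem 3

Now $f_G=\phi$. Parts A and B show that the sampled values have a log-quadratic density near zero. Parts C, D, and E show that this density carries nearly all the mass and find its variance. Part F computes the risk.

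For a distribution $\mu$ on $[-K,K]$, put
$$a_j=\mu(x^j),\qquad\rho=|a_1|+a_2,\qquad\chi=D_\mu(0)-1,\qquad\hat D(x)=\frac1n\sum_i\frac{e_{Y_i}(x)}{\mu(e_{Y_i})}.$$
Also put $\beta=\hat D'(0)$ and $S(x)=\chi+\beta x-a_2x^2/2$. A subscript $k$ on $\rho$, $\chi$, $\hat D$, $\beta$, or $S$ refers to $\mu_k$, and $\rho_k=1$ for $k<0$. For any sequence indexed by steps, we use the notation $\rho(t)=\rho_{\lfloor nt\rfloor}$.

**Part A.** On $\Omega_n$, for $|x|\le K$, the function $D_\mu-1$ and its first three derivatives are $O(\rho)$, and $\beta=O(\rho+\eta)$. Moreover,
$$\chi\ge\rho^2/C,\qquad\chi=\sum_{j\ge1}a_j^2/j!+O(\rho^3),\tag{A.8}$$
$$|\hat D(x)-1-S(x)|\le C\{\eta\rho+(\rho^2+\eta)x^2+\rho|x|^3\}.\tag{A.9}$$
For $1\le t\le n$ and $j\le4$,
$$\rho(t)\le C\int_{t-1}^t\rho+C\eta,\qquad a_j(t)=\int_{t-1}^ta_j+O\Big(\eta+\int_{t-1}^t\rho^2\Big).\tag{A.10}$$

*Proof of A.* Let $r(y)=\mu(e_y)=\sum_ja_j\mathrm{He}_j(y)/j!$, where the $\mathrm{He}_j$ are the Hermite polynomials. Taylor's theorem in $x$ gives $|r-1|_*+|1/r-1|_*\le C\rho$. The identity
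$$D_\mu(x)-1=\int\phi(y)\,e_y(x)\{1/r(y)-1\}\,dy$$
gives the bounds on derivatives. It also gives $D_\mu''(0)=-a_2+O(\rho^2)$ and $\chi=\int\phi\,(r-1)^2/r$. Parseval's identity now gives the expansion of $\chi$. Its lower bound follows from $a_j^2\le\chi\int\phi\,r\,\mathrm{He}_j^2$ for $j=1,2$.

By Lemma 1(a), $\hat D-D_\mu$ and its first three derivatives are $O(\eta)$, and its value at 0 is $O(\eta\rho)$. This proves (A.9).

Finally, $\|D_\mu\mu-\delta_0\|_K\le C\rho$, and $\mu(x^jD_\mu)-a_j=\operatorname{cov}_\mu(x^j,D_\mu)=O(\rho^2)$. Lemma 1(b) then gives (A.10).

*Notation for the remaining parts.* Let $u_k$, $U_k$, and $\gamma_k$ be given by Lemma 3 with $D_k=1+\chi_k$. Put
$$b_k=\frac2n\sum_{0\le l<k}\gamma_l\beta_l,\qquad c_k=\frac2n\sum_{0\le l<k}\gamma_l\,a_2(\mu_l),\qquad\Phi_k(x)=\log U_k+b_kx-\frac{c_kx^2}2 .$$
Both $U$ and $c$ are nondecreasing, and $\Phi_{k+1}-\Phi_k=2\gamma_kS_k/n+O(n^{-2})$.

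We weight each value by its remaining lifetime, as in Fisher's (1930) notion of reproductive value:
$$\pi_k=\frac2{nN}\sum_{l=1}^N(n-l)\delta_{Z_{k-l}}.$$
This is a probability distribution with $\pi_k\le2\xi_k$ and $\pi_{k+1}-\pi_k=2(\delta_{Z_k}-\xi_k)/n$.

We add one condition to $\Omega_n$. For $w$ as in Lemma 1 and $j\ge0$, let
$$h_k=(x/2w)^je^{-\Phi_k}1_{[-w,w]},\qquad F_k(y)=P_{y,\mu_k}(h_{k+1}).$$
Given the data, $h_{k+1}$ is known before $Z_k$ is drawn. Until $|b|w+cw^2$ exceeds $\log\log n$, we have $|h_{k+1}|\le\log n/U_k$. Apply Azuma's maximal inequality up to each time at which $\sum U_l^{-2}$ passes a power of 2. A union bound, with $j>\log^2n$ again trivial, lets us require
$$\frac1n\Big|\sum_{0\le l<k}\{h_{l+1}(Z_l)-F_l(Y_{[l]})\}\Big|\le\eta\Big(\int_0^{k/n}U^{-2}\Big)^{1/2}\tag{A.11}$$
for all $w$, all $j$, and all $k\le n^2$ before that threshold is crossed. The probability bound in Lemma 1 still holds. Parts B–E are deterministic statements on $\Omega_n$.

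**Part B.** For each $\Lambda_1>0$ there is a $C'$ with the following property. Let $1\le T\le n$ and $w=K2^{-i}\in[1/n,K/2]$. Suppose that $|b_k|w+c_kw^2\le\Lambda_1$ for all $k\le nT$. Put
$$J=1+\int_0^T\rho^2,\qquad\Theta^2=\eta^2\int_0^T\{1+(wU)^{-2}\},$$
$$\mathcal E=wJ+w^3\int_0^T\rho+w^2\eta T+\Theta(\Theta+\sqrt J).$$
If $\mathcal E\le1/C'$, then for $k\le nT$ both $\pi_k$ and $\xi_k/\gamma_k$ are within $C'wU_k\mathcal E$ of $\phi(0)e^{\Phi_k(x)}dx$ in $\|\cdot\|_w$.

*Proof of B.* Constants may now depend on $\Lambda_1$. We prove the conclusion at $k$ assuming that
$$\xi_l([-w,w])\le2e^{\Lambda_1}wu_l\qquad(0\le l<k).$$
The conclusion implies this bound for $l=k$, so induction applies. No index beyond $k$ is used below.

Let $\hat\rho_t$ be the maximum of $\rho_l$ over sweeps $t-1$ and $t$. Put
$$s_t=w\hat\rho_t+\eta+\frac\eta{wU_{(t-1)n}},\qquad\bar s_t=\sum_{i\le t}q^{t-i}s_i,\qquad\bar\rho_t=\sum_{i\le t}q^{t-i}\hat\rho_i .$$
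By (A.10), and because convolution with $q^t$ is bounded on square-summable sequences,
$$\sum_t\bar\rho_t^2\le C(J+\Theta^2),\qquad\sum_t\bar s_t^2\le C(w^2J+\Theta^2).\tag{A.12}$$

We first bound the variation within a sweep. Put $\nu_l=\xi_l/u_l$ for $l\ge0$ and $\nu_l=\lambda$ for $l<0$. On $[-w,w]$ we have $|D_{\mu_l}(x)-D_l|\le Cw\rho_l$. So for $I$ inside sweeps $t-1$ and $t$, Lemma 1(b) gives
$$\Big\|\sum_{l\in I}(\delta_{Z_l}-D_lu_l\nu_l)\Big\|_w\le CnwU_{(t-1)n}\,s_t\,(|I|/n)^\theta.\tag{A.13}$$
Take $I$ to be a window of length $N$. Then $\nu_l$ satisfies Lemma 2 with errors $Cws_t$, so its diameter over the two sweeps is at most $Cw\bar s_t$.

The measure $\pi_l$ is $2/n$ times an average of sums of point masses over intervals. The difference $\xi_l-\xi_{l'}$ is $1/N$ times a difference of two such sums. Hence (A.13) and Lemma 3(b) give, for $l$ and $l'$ in sweep $t$,
$$\|\xi_l-\gamma_l\pi_l\|_w\le CwU_l\bar s_t,\qquad\|\xi_l-\xi_{l'}\|_w\le CwU_l(\bar s_t+\bar\rho_t)\Big(\frac{|l-l'|}n\Big)^\theta.\tag{A.14}$$
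Similarly, Lemma 1(b) and $\|\alpha_l-\delta_0\|_K\le C\rho_l$ give
$$\|\mu_l-\mu_{l'}\|_K\le C(\hat\rho_t+\eta)(|l-l'|/n)^\theta.$$
On $|z|\le4w$, the function $e^{-\Phi_l}$ is $O(1/U_l)$, and it changes by a factor $1+O\{(\hat\rho_t+\eta)/n\}$ per step. Applying (A.1) to $F_l(y)=\mu_l(h_{l+1}e_y)/\mu_l(e_y)$, we obtain
$$|F_l|_*\le Cw,\qquad|F_l-F_{l'}|_*\le Cw(\bar s_t+\bar\rho_t)(|l-l'|/n)^\theta.\tag{A.15}$$

We next show that $\pi_l(h_l)$ is nearly constant. With $h=h_{l+1}$,
$$\begin{aligned}\tfrac n2\{\pi_{l+1}(h_{l+1})-\pi_l(h_l)\}={}&\{h(Z_l)-F_l(Y_{[l]})\}+\{F_l(Y_{[l]})-\mu_l(h\hat D_l)\}\\&+\xi_l\{h(\hat D_l-1-S_l)\}+(\xi_l-\gamma_l\pi_l)(hS_l)\\&+\{(\mu_l-\xi_l)(h\hat D_l)+O(w/n)\}.\end{aligned}$$
Sum over $l<k$ and divide by $n$. The five terms contribute as follows.

1. The first contributes at most $w\Theta$, by (A.11).
2. In the second, $\mu_l(h\hat D_l)=n^{-1}\sum_iF_l(Y_i)$. Apply the second claim of Lemma 1(a) to complete sweeps and the first claim to the final incomplete sweep. By (A.15) and (A.12), the total is at most $Cw\eta\{1+\sum_t(\bar s_t+\bar\rho_t)\}\le Cw\Theta(\Theta+\sqrt J)$.
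3. The third contributes at most $Cw(\Theta\sqrt J+w^2J+w^2\eta T+w^3\int_0^T\rho)$, by (A.9).
4. The fourth contributes at most $Cw\sum_t\bar s_t(\hat\rho_t+\eta)\le Cw(w\sqrt J+\Theta)(\sqrt J+\Theta)$, by (A.14) and (A.12).
5. The fifth contributes at most $Cn^{-1}\int_0^T(U^{-1}+w)\le Cw\Theta^2$.

Thus $\|e^{-\Phi_k}\pi_k-\pi_0\|_w\le Cw\mathcal E$. Also $\|\pi_0-\phi(0)\,dx\|_w\le C(\eta+w^3)\le Cw\mathcal E$. Multiplying by $e^{\Phi_k}$ and using (A.1) proves the claim for $\pi_k$. The claim for $\xi_k$ follows from (A.14), since $\bar s_t\le C\mathcal E$.

**Part C.** There is a constant $C_0$ with the following property. For every $c_*\ge2$ there is a $t_0\ge1$ such that, for large $n$,
$$c(t_0)\ge c_*,\qquad\rho(t_0)c(t_0)\le C_0,\qquad\max_{t\le t_0}|b(t)|\le1,$$
$$\int_0^{t_0}\rho\le c(t_0)+1,\qquad\int_0^{t_0}\rho^2\le C_0\log c(t_0).$$

*Proof of C.* The solution of (2) is symmetric about zero. Let $v_t$ be its variance, and let $V_t=\int_0^tv$. In the notation of Section A.3, Part A above gives
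$$v_t^2/C-Cv_tx^2\le D_t(x)-1\le Cv_t.$$
By Lemma 3(a),
$$C^{-1}\int_0^tv^2-CV_tx^2\le\log U_t(x)\le CV_t.$$
Since $\int U_t\,d\lambda=1$, the left inequality gives $\int_0^tv^2\le C\log(V_t+2)$.

If $V$ were bounded, the right inequality would bound $p_t$. That would keep $v_t$ away from zero, which is a contradiction. So $V_t\to\infty$. Since $v^2=(vV)(\log V)'$, it follows that $\liminf v_tV_t\le C$.

Choose $t_0$ with $V_{t_0}$ large and $v_{t_0}V_{t_0}\le C+1$. By (A.4), $\rho(t)\to v_t$, $a_2(t)\to v_t$, and $\beta(t)\to0$, uniformly on $[0,t_0]$. Because $1\le2\gamma\le C$, we have $V_{t_0}-o(1)\le c(t_0)\le CV_{t_0}$. The claims follow.

**Part D.** Put $Q_k=U_k/\sqrt{c_k}$. For every $\kappa\in(0,1/100)$ there are $\Lambda$ and $t_0$ such that, for large $n$ and $\lfloor nt_0\rfloor\le k\le2n^{2-\varepsilon}$,
$$|Q_k-1|\le\kappa,\qquad b_k^2\le5\kappa c_k,\qquad c_k^2\ge\tfrac12(k/n-t_0),\tag{A.16}$$
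$$\inf_a\int_{|x|\le2\Lambda/\sqrt{c_k}}(x-a)^2\,\xi_k(dx)\ge\frac{(1-2\kappa)\gamma_k}{c_k}.\tag{A.17}$$

*Proof of D.* By (A.8), we may enlarge $C_0$ so that $\rho c>C_0$ implies $2\chi\ge a_2/c$. Choose $\Lambda$ large, then $c_*$ large, and then $t_0$ from Part C.

We use induction on $k$. Inequality (A.17) at a step $l$ gives $a_2\ge1/(3c_l)$, and hence $c_{l+1}^2-c_l^2\ge2/(3n)$. This proves the last claim of (A.16) at $k$. One step changes $b$, $c$, and $\log U$ by $O(1/n)$, so $|b_l|\le\sqrt{c_k}$ for all $l\le k$.

Write $T=k/n$ and $c=c_k$, and choose $w=K2^{-i}$ with $\Lambda\le w\sqrt c<2\Lambda$. The hypothesis on $b$ and $c$ in Part B holds with $\Lambda_1=2\Lambda+4\Lambda^2$. It remains to bound $\mathcal E$.

We have $J\le C\log c$. At the first step this comes from Part C. Afterward it follows from $U_k\le2\sqrt c$ and the bound $J\le1+C\log U_k$ implied by (A.8). Cauchy–Schwarz then gives
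$$\int_0^T\rho\le Cc\sqrt{\log c},\qquad c\le C\sqrt{TJ}\le C\sqrt{T\log n}.$$
The induction hypothesis also gives $\int_0^TU^{-2}\le t_0+C\sqrt T$. Hence $\Theta^2=O(n^{-\varepsilon/2}\sqrt{\log n})$ and $w^2\eta T=O(\eta\sqrt T)$. Therefore
$$\mathcal E\le C_\Lambda\frac{\log c}{\sqrt c}+o(1),$$
where $C_\Lambda$ does not depend on $c_*$ or $t_0$. The choice of $c_*$ makes $\mathcal E$ as small as needed.

Put $z=x\sqrt c$, $B=[-w,w]$, and $\tilde b=b_k/\sqrt c\in[-1,1]$. Let
$$I_j=\int_{|z|\le w\sqrt c}z^je^{\tilde bz}\phi(z)\,dz.$$
Part B gives, for $j=0,1,2$,
$$\int_Bz^j\,d\pi_k=Q_k\{I_j+O_\Lambda(\mathcal E)\},\qquad\int_Bz^j\,d\xi_k=\gamma_kQ_k\{I_j+O_\Lambda(\mathcal E)\}.\tag{A.18}$$
As $\Lambda\to\infty$, both $I_0$ and $I_2-I_1^2/I_0$ tend to $e^{\tilde b^2/2}$, uniformly in $\tilde b$. Since $\pi_k(B)\le1$, we obtain
$$Q_ke^{\tilde b^2/2}\le1+\kappa.\tag{A.19}$$

For the lower bound on $Q$, consider two cases.

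- Suppose that $\rho_kc_k\le C_0$. Chebyshev's inequality gives $\pi_k(B)\ge1-4C_0/\Lambda^2$, so $Q_k\ge1/3$. Also $|\int_Bz\,d\xi_k|\le C(c^{-1/2}+\Lambda^{-1})$. Since $|I_1|\ge|\tilde b|/2$, Equation (A.18) makes $\tilde b$ as small as needed. Then $I_0$ is close to 1 and $Q_k\ge1-\kappa/2$. Hence $Q_{k+1}\ge1-\kappa$.
- Suppose that $\rho_kc_k>C_0$. Then
$$\frac{Q_{k+1}^2}{Q_k^2}=\frac{(1+2\gamma_k\chi_k/n)^2}{1+2\gamma_ka_2/(nc_k)}\ge1.$$

The first case holds at the first step, so $Q\ge1-\kappa$ throughout. The rest of (A.16) now follows from (A.19), and (A.17) follows from (A.18).

From here on, $o(1)$ has a nonrandom bound that tends to zero as $n$ and $t$ tend to infinity with $t\le2n^{1-\varepsilon}$.

**Part E.** We have $\rho(t)=o(1)$, $\gamma(t)=1+o(1)$, and $c(t)=\{2+o(1)\}\sqrt t$. Moreover, $\Delta=|a_1|+|a_2-1/c|+a_4$ satisfies $\int_{t/2}^t\Delta^2=o(1)$.

*Proof of E.* By Part D, $Q\to1$ and $c\to\infty$, while $c$ grows by at most $C$ per sweep. So $\log U$ grows by $o(1)$ per sweep. Equations (A.8) and (A.10) give $\rho=o(1)$, and Lemma 3(b) gives $\gamma=1+o(1)$.

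Now (A.17) gives $a_2c\ge1-o(1)$. By the definition of $c$, it follows that $c(t)^2\ge\{4-o(1)\}t$.

Next use (A.8), the bound $\rho\le\Delta+1/c$, and the identity
$$a_2^2-a_2/c=(a_2-1/c)^2+(a_2-1/c)/c .$$
They give $2\chi-a_2/c\ge\Delta^2/20-o(1/t)$. On the other hand,
$$\int_{t/2}^t\gamma\,(2\chi-a_2/c)=\log\frac{Q(t)}{Q(t/2)}+O(t/n)=o(1).$$
Hence $\int_{t/2}^t\Delta^2=o(1)$. By Cauchy–Schwarz,
$$c(t)-c(t/2)\le\{2+o(1)\}\int_{t/2}^t\frac{ds}{c(s)}+o(\sqrt t)\le2\sqrt t-2\sqrt{t/2}+o(\sqrt t).$$
Summing over $t,t/2,t/4,\dots$ gives $c(t)\le\{2+o(1)\}\sqrt t$.

**Part F.** Both claims of the theorem hold.

*Proof of F.* Let $d=d_{\mu_{mn}}$ for one run. By (A.2), $d(Y_i)$ differs from that run's estimate of $X_i$ by at most $Ce^{C|Y_i|}/n$.

The derivative $d'(y)$ is the variance of $P_{y,\mu_{mn}}$, so $d$ is nondecreasing. Fix $y_0$. On $\Omega_n$, for $|y|\le y_0$, the ratio $e_y(x)/\mu_{mn}(e_y)$ tends to 1 on the interval in (A.17). Parts D and E therefore give $d'(y)\ge\{1-o(1)\}/(2\sqrt m)$ for $|y|\le y_0$. Now
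$$\frac1n\sum_id(Y_i)(Y_i-\bar Y)=\frac1{2n^2}\sum_{i,j}\{d(Y_i)-d(Y_j)\}(Y_i-Y_j),$$
and every term on the right is nonnegative. Keep the pairs in $[-y_0,y_0]$, take expectations, and let $y_0\to\infty$ after $n$. The expression is linear in $d$, so the bound survives averaging over runs:
$$\frac1n\sum_iE\{\hat X_i^{(m)}(Y_i-\bar Y)\}\ge\frac{1-o(1)}{2\sqrt m}.$$
Since $E(Y_i-\bar Y)^2\le1$, Cauchy–Schwarz proves (a).

For (b), Equation (A.10) and Part E give $\Delta(m)\le C\int_{m-1}^m\Delta+o(m^{-1/2})$. Hence $\sum_{M\le m<2M}\Delta(m)^2=o(1)$ on $\Omega_n$. Expand $d(y)=\mu_{mn}(xe_y)/\mu_{mn}(e_y)$ in $x$, and use $\mu_{mn}(|x|^3)\le\sqrt{a_2a_4}$. This gives
$$|d(y)-y/c|\le Ce^{C|y|}\big(\Delta+\sqrt{\Delta/c}+c^{-2}\big).$$
Square this bound, sum over $m$, and use $c(m)=\{2+o(1)\}\sqrt m$. The complement of $\Omega_n$ contributes $o(1)$ to the expectation, and convexity handles the average over runs. This proves the first limit in (b).

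If $r_m^2$ is the $m$th term of that sum, then $|R_{n,m}(\delta_0)-1/(4m)|\le r_m^2+r_m/\sqrt m$. The second limit follows by Cauchy–Schwarz. ∎

## REFERENCES

Bardet, J.-B., Gozlan, N., Malrieu, F., and Zitt, P.-A. (2018), "Functional Inequalities for Gaussian Convolutions of Compactly Supported Measures: Explicit Bounds and Dimension Dependence," *Bernoulli*, 24, 333–353.

Chen, J., and Wu, Y. (2026), "Sharp Regret-Hellinger Bounds for Gaussian Empirical Bayes via Polynomial Approximation," arXiv:2605.02070.

Chizat, L. (2022), "Convergence Rates of Gradient Methods for Convex Optimization in the Space of Measures," *Open Journal of Mathematical Optimization*, 3.

Csiszár, I., and Tusnády, G. (1984), "Information Geometry and Alternating Minimization Procedures," *Statistics and Decisions*, Supplement 1, 205–237.

Dwivedi, R., Ho, N., Khamaru, K., Wainwright, M. J., Jordan, M. I., and Yu, B. (2020), "Singularity, Misspecification and the Convergence Rate of EM," *The Annals of Statistics*, 48, 3161–3182.

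Escobar, M. D. (1994), "Estimating Normal Means With a Dirichlet Process Prior," *Journal of the American Statistical Association*, 89, 268–277.

Fisher, R. A. (1930), *The Genetical Theory of Natural Selection*, Oxford, U.K.: Clarendon Press.

Ignatiadis, N., and Kankanala, S. (2026), "Compound Decisions and Empirical Bayes via Bayesian Nonparametrics," arXiv:2602.20115.

Jia, Z., Polyanskiy, Y., and Wu, Y. (2023), "Entropic Characterization of Optimal Rates for Learning Gaussian Mixtures," in *Proceedings of the 36th Conference on Learning Theory*.

Laird, N. M. (1978), "Nonparametric Maximum Likelihood Estimation of a Mixing Distribution," *Journal of the American Statistical Association*, 73, 805–811.

MacEachern, S. N. (1994), "Estimating Normal Means With a Conjugate Style Dirichlet Process Prior," *Communications in Statistics—Simulation and Computation*, 23, 727–741.

Neal, R. M. (2000), "Markov Chain Sampling Methods for Dirichlet Process Mixture Models," *Journal of Computational and Graphical Statistics*, 9, 249–265.

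Neal, R. M., and Hinton, G. E. (1998), "A View of the EM Algorithm That Justifies Incremental, Sparse, and Other Variants," in *Learning in Graphical Models*, ed. M. I. Jordan, Dordrecht: Kluwer, pp. 355–368.

Petrone, S., Roberts, G. O., and Rosenthal, J. S. (1999), "A Note on Convergence Rates of Gibbs Sampling for Nonparametric Mixtures," *Far East Journal of Theoretical Statistics*, 3, 213–225.

Sahu, S. K., and Roberts, G. O. (1999), "On Convergence of the EM Algorithm and the Gibbs Sampler," *Statistics and Computing*, 9, 55–64.

Shen, W., and Louis, T. A. (1999), "Empirical Bayes Estimation via the Smoothing by Roughening Approach," *Journal of Computational and Graphical Statistics*, 8, 800–823.

Tosh, C., and Dasgupta, S. (2014), "Lower Bounds for the Gibbs Sampler Over Mixtures of Gaussians," in *Proceedings of the 31st International Conference on Machine Learning*.

Young, L. C. (1936), "An Inequality of the Hölder Type, Connected With Stieltjes Integration," *Acta Mathematica*, 67, 251–282.
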